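# Universality of Global Quantum Control: Bounded Ancillas Leave Only the Graph Automorphisms

Claude

*Autonomous unpublished manuscript*

## Abstract

A globally controlled quantum device applies one pulse to all sites of a graph at once, so its dynamics commutes with the automorphisms of the graph. Hu et al. conjectured that automorphisms are the only obstruction to universality for qubits, and Gargiulo et al. refuted this in 2026. We show that every other obstruction is removed by local workspace whose size does not depend on the graph. On any connected graph, with 54 ancilla qubits per vertex, uniform on-site pulses and one uniform Ising coupling realize exactly the unitaries that commute with the automorphism group. The ancillas return to their initial state. With general two-body pulses, one ancilla qubit per vertex suffices on periodic lattices and complete graphs. The proof adapts Maruyama's local universality argument for order-equivariant neural networks. Its main new ingredient is a way to store vertex labels in boundedly many bits per vertex, on graphs of arbitrary degree.

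## 1. Introduction

**Motivation.** Individual addressing is expensive in many quantum architectures. Global control avoids it: each pulse acts identically on all sites of a species, or on all edges of the interaction graph. Graph automorphisms are then symmetries of every pulse sequence. The basic controllability problem is to determine what else restricts the reachable unitaries.

**Background and context.** Global control has a long history on chains and specially designed arrays (Lloyd, 1993; Raussendorf, 2005). For general connected qubit graphs with Ising coupling, Hu et al. (2025) conjectured that universality holds exactly when the controls break every automorphism. Gargiulo et al. (2026) found counterexamples, including seven-vertex graphs that have no nontrivial automorphism but do have hidden conserved operators.

Symmetric graphs show further restrictions. Nearest-neighbor Hamiltonians do not generate all translation-invariant unitaries on a ring (Zimborás et al., 2014). Two-body Hamiltonians do not generate all permutation-invariant unitaries (Kazi et al., 2024). These results leave open whether such obstructions persist for every fixed size of site, or whether a single finite site design removes them on all graphs.

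**Contributions.** We prove that the second alternative holds.

1. With two-body pulses, one ancilla qubit per vertex realizes every unitary in the *associative* algebra generated by the controls (Theorem 2.7).
2. Every graph has a stack traversal whose intermediate states can be stored in 21 bits per vertex, without vertex identifiers (Lemmas 3.2 and 3.4).
3. With $k$ data qubits and $k+53$ ancilla qubits per vertex, Ising control realizes a unitary if and only if it commutes with the automorphism group (Theorem 3.6).

**Relation to prior work.** Our plan comes from Maruyama (2026). That paper parametrizes equivariant linear maps by pair-orbits. It proves local universality by compiling a global broadcast from source-labeled local propagation and then applying a Reynolds readout. We use the pair-orbit basis on configurations and compile the broadcast with one moving excitation. His construction keeps a slot for every source at every site, so its width grows with the graph. Removing that growth is our main task.

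Memory per site also grows with the graph in quantum leader election (Tani et al., 2012) and in the approximation of graph functions by equivariant quantum circuits (Mernyei et al., 2022). The symmetric circuits of Castro-Silva et al. (2025, 2026) are not confined to the edges of a graph. Marvian (2022) used ancillas to remove locality obstructions for an on-site symmetry, whereas our symmetries move the sites.

Several ingredients have familiar antecedents. The moving excitation resembles Feynman's (1985) cursor, and projections are known to enlarge control algebras (Burgarth et al., 2014). Our traversal uses the smaller-half principle of Hopcroft (1971) and was suggested by Goldberg's (1983) isomorphism algorithm. The decoder compares neighborhoods that differ in one element, as in Bondy (1972).

**Organization.** Section 2 defines the model and turns control into a problem about an associative algebra. Section 3 states the universality theorem and its combinatorial ingredients. Section 4 treats lattices and complete graphs. All proofs are in the appendix.

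## 2. Globally Controlled Graphs

### 2.1. Sites, pulses, and pair-orbits

Let $\Gamma=(V,E)$ be a finite connected simple graph with adjacency matrix $A$. Let $\kappa$ assign a species to each vertex; it may be constant. Write $G$ for the group of automorphisms of $\Gamma$ that preserve $\kappa$. Every vertex carries the same space $\mathcal H$ of finitely many qubits, and $G$ permutes the factors of $\mathcal H^{\otimes V}$.

**Definition 2.1 (Global controls).** The *fields*, *two-body terms*, and *Ising term* are

$$
F_a(h)=\sum_{\kappa(v)=a}h_v,\qquad
B(h')=\sum_{(u,v):\,A(u,v)=1}h'_{uv},\qquad
\sum_{uv\in E}Z_uZ_v .
$$

Here $h\in\operatorname{End}(\mathcal H)$, $h'\in\operatorname{End}(\mathcal H\otimes\mathcal H)$, and $Z$ acts on the first qubit of a site.

*Ising control* allows Hermitian fields and the Ising term. *Two-body control* allows Hermitian fields and Hermitian two-body terms. A *pulse* is $e^{i\theta H}$ with $\theta\in\mathbb R$ and $H$ allowed. We write $\mathcal A(\mathcal H)$ for the unital associative algebra generated by all fields and two-body terms.

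**Definition 2.2 (Realization).** Divide each site into data qubits and ancilla qubits. A unitary $U$ on the data is *realized* if some finite product of pulses sends $\psi\otimes|0\rangle$ to $U\psi\otimes|0\rangle$ for every $\psi$. Here $|0\rangle$ is the all-zero ancilla state.

**Intuition.** The pulse sequence may depend on $\Gamma$ and $U$, but it cannot refer to a particular vertex. The ancillas carry no initial labels and break no symmetry.

**Proposition 2.3 (Pair-orbit basis).** Every realized unitary commutes with $G$. The operators on the data that commute with $G$ are spanned by

$$
T_{\mathcal O}=\sum_{(y,x)\in\mathcal O}|y\rangle\langle x|,
$$

where $\mathcal O$ runs over the $G$-orbits of pairs of computational basis configurations.

We use one standard fact from Lie theory (Yamabe, 1950; Jurdjevic and Sussmann, 1972). Let $\mathfrak g$ be the complex Lie algebra generated by the allowed Hamiltonians. The finite products of pulses form the connected Lie subgroup whose Lie algebra is the skew-Hermitian part of $\mathfrak g$. In particular, $e^{iX}$ is such a product whenever $X\in\mathfrak g$ is Hermitian.

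### 2.2. Vacuum compression and broadcast

Put $\mathcal K=\mathcal H^{\otimes V}$ and add one qubit to every site. On the new qubits, set

$$
\sigma^+=|1\rangle\langle0|,\quad \sigma^-=|0\rangle\langle1|,\quad
\nu=|1\rangle\langle1|,\quad
S^\pm=\sum_v\sigma_v^\pm,\quad N=\sum_v\nu_v .
$$

Let $\iota\psi=\psi\otimes|0\rangle$ for $\psi\in\mathcal K$. In the next three lemmas, $\mathfrak g$ is a complex Lie algebra on the enlarged system that is closed under adjoints and contains all fields.

**Lemma 2.4 (Compression).** The space $\iota^*\mathfrak g\iota$ is a Lie algebra closed under adjoints. For every Hermitian $H$ in it, there is a Hermitian $X\in\mathfrak g$ with $X\iota=\iota H$.

**Lemma 2.5 (Ising suffices).** If $\mathfrak g$ contains the Ising term, then $\iota^*\mathfrak g\iota$ contains all fields and two-body terms on $\mathcal K$.

Identify the eigenspace $N=1$ with $\mathcal K\otimes\mathbb C^V$, the second factor recording the position of the excitation. Call $Y\in\mathfrak g$ a *carrier operator* if $[Y,N]=0$ and $Y\iota=0$. Let $\mathcal B$ be the unital associative algebra generated by the restrictions of carrier operators to this eigenspace. Define

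$$
w=S^+\iota,\qquad w\psi=\psi\otimes\sum_v|v\rangle .
$$

**Lemma 2.6 (Carrier products).** We have $w^*\mathcal Bw\subseteq\iota^*\mathfrak g\iota$. If $\mathfrak g$ contains all two-body terms, then $\mathcal A(\mathcal H)\subseteq w^*\mathcal Bw$.

**Theorem 2.7 (One-ancilla compilation).** Two-body control with one ancilla qubit per vertex realizes every unitary in $\mathcal A(\mathcal H)$.

### 2.3. Register computations

A *register of width $b$* consists of $b$ qubits at each vertex. Its basis states are maps $V\to\{0,1\}^b$. A register of width one stores a subset of $V$, and it stores a vertex as a singleton. We write $\Pi$ for the projection onto the all-zero state of the indicated scratch qubits.

**Definition 2.8 (Cost).** A function $f$ of the contents of some registers has *cost at most $c$* if $\operatorname{diag}(f)\otimes\Pi$ belongs to the algebra $\mathcal A$ of those registers together with $c$ scratch qubits per vertex. A predicate is identified with its indicator.

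Adding unused registers does not increase cost, because $\mathcal A(\mathcal H)\otimes1\subseteq\mathcal A(\mathcal H\otimes\mathcal H')$.

**Lemma 2.9 (Cost rules).** The algebra $\mathcal A(\mathcal H)$ contains $m^{\otimes V}$ for every $m\in\operatorname{End}(\mathcal H)$. Moreover:

1. The number of vertices with a given species and given register contents has cost zero. So does the number of ordered edges with given contents at their ends.
2. Any function of finitely many functions of cost at most $c$ has cost at most $c$.
3. If $f(x,y)$ has cost at most $c$ and $y$ has width $b$, then $\sum_yf(x,y)$ has cost at most $c+b$.
4. If $f_1,\dots,f_L$ have cost at most $c$ and each $y_i$ has width $b$, then
$$
\sum_{y_0,\dots,y_L}\ \prod_{i=1}^L f_i(x,y_{i-1},y_i)
$$
has cost at most $c+2b$, for every $L\ge1$.

By rules 1–3, a quantifier over vertices adds at most one to the cost of a predicate.

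## 3. Equivariant Universality

By Proposition 2.3, the essential task is to recognize an orbit of configurations at bounded cost. Guessing an automorphism outright would take about $\log_2|V|$ bits per vertex. We instead guess it one vertex at a time and retain only a stack that can be stored cheaply.

### 3.1. Preparatory lemmas

For a sequence $(v_1,\dots,v_t)$ of vertices, define the *type* and *cell* of $x\in V$ at level $j$ by

$$
\tau_j(x)=\big(A(x,v_1),\dots,A(x,v_j)\big),\qquad
C_j(x)=\{y\in V:\tau_j(y)=\tau_j(x)\}.
$$

In particular, $C_0(x)=V$.

**Definition 3.1 (Halving chain).** A sequence of distinct vertices is a *halving chain* if

$$
|C_j(v_{j+1})|\le\tfrac12|C_{j-1}(v_{j+1})|\qquad(1\le j<t).
\tag{1}
$$

**Lemma 3.2 (Traversal).** There is a sequence of pushes and pops, starting from the empty stack and pushing each vertex exactly once, with the following properties.

1. The stack is always a halving chain.
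2. Whenever $v_t$ is popped from $(v_1,\dots,v_t)$, there is a function $g:\{0,1\}^{t-1}\to\{0,1\}$ such that $A(x,v_t)=g(\tau_{t-1}(x))$ for every vertex $x$ not yet pushed.

**Definition 3.3 (Codes and keys).** A *code* is a triple $(Y,r,M)$ with $Y\subseteq V$, $r\in V$, and $M:V\to\{-5,\dots,5\}^5$. Put

$$
\ell(u)=\sum_{x\in V}A(u,x)M(x).
$$

A *key of length $t\ge1$* is a list $(R_1,\dots,R_{t-1})$ of subsets of $\mathbb Z^5$. To decode, set $u_t=r$ and $Y_{t-1}=Y$. For $j=t-1,\dots,1$, let $u_j$ be the unique $u\in Y_j$ satisfying both of the following:

- (a) some $x\in V$ has $\{z\in Y_j:A(x,z)\ne A(u_{j+1},z)\}=\{u\}$;
- (b) $\ell(u)\in R_j$.

Then set $Y_{j-1}=Y_j\setminus\{u_j\}$. The output is $(u_1,\dots,u_t)$. Decoding fails if existence or uniqueness fails at any step. The key of length zero always outputs the empty sequence.

Since $11^5<2^{18}$, a code fits in a register of width 20. A key mentions no vertices, so it can be built into the pulse sequence.

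**Lemma 3.4 (Bounded labels).** Every halving chain is the output of some code and key.

### 3.2. Full universality

**Proposition 3.5 (Orbit recognition).** Let $\xi^0$ be a configuration of a register of any width. The predicate $\xi\in G\xi^0$ has cost at most 51.

**Theorem 3.6 (Universality with bounded ancillas).** Let $\Gamma$ be any finite connected graph, with any assignment of species. Give each vertex $k\ge1$ data qubits and $k+53$ ancilla qubits. A unitary on the data is realized by Ising control if and only if it commutes with $G$.

In particular, the automorphism criterion holds for symmetry-breaking fields once bounded ancillas are available.

**Corollary 3.7 (Automorphism criterion).** Give each vertex of a connected graph one data qubit and 54 ancilla qubits. Allow uniform fields, the Ising term, and one further Hamiltonian $\sum_vc_vZ_v$ with $c_v\in\mathbb R$. Every unitary on the data is realized if and only if no nontrivial graph automorphism preserves $(c_v)$.

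Connectedness is needed, since pulses cannot entangle different components. Like the conjecture of Hu et al., these statements concern reachability. They give no efficient bound on the number of pulses.

## 4. Examples: Lattices and Complete Graphs

### 4.1. Periodic lattices

Let the sites form a finite group $\Lambda$ with a generating set $S$ not containing the identity. For $\Lambda=\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_d}$, this describes a periodic lattice. Here we allow uniform fields and the translation-invariant couplings $\sum_vh'_{v,vs}$ for $s\in S$.

**Proposition 4.1 (Translation symmetry).** With one ancilla qubit per site, these controls realize every unitary that commutes with left translations. Without ancillas, this fails on every qubit ring of length at least three.

The negative statement is a simple instance of the obstruction found by Zimborás et al. (2014). We include its proof to show that one ancilla is optimal.

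### 4.2. Complete graphs

Take $\Gamma=K_n$ with one species. By Schur–Weyl duality, the operators commuting with $S_n$ are spanned by the tensor powers $m^{\otimes n}$. Lemma 2.9 and Theorem 2.7 therefore realize every permutation-invariant unitary with two-body pulses and one ancilla qubit per vertex. Without ancillas, qubits require interactions on at least $n-1$ sites (Kazi et al., 2024).

## 5. Conclusion

A fixed finite site suffices to make automorphisms the only restriction on global control, on all connected graphs. One excitation turns commutators into operator products, and halving chains replace growing vertex labels with bounded ones.

We have not optimized the constant. For one data qubit under Ising control, the least number of ancillas that works on all graphs lies between 1 and 54. Its exact value, the cost in pulses, and the classification without ancillas remain open.

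## Impact Statement

This is a mathematical study of controllability. It proposes no experimental protocol, and we foresee no direct societal effects.

## References

- Bondy, J. A. Induced subsets. *J. Combin. Theory B*, 1972.
- Burgarth, D., et al. Exponential rise of dynamical complexity in quantum computing through projections. *Nature Communications*, 2014.
- Castro-Silva, D., Gur, T., and Strelchuk, S. Symmetric quantum computation. arXiv:2501.01214, 2025.
- Castro-Silva, D., Dancy, R., and Strelchuk, S. Entanglement lower bounds for symmetric quantum circuits. arXiv:2611.22621, 2026.
- Feynman, R. P. Quantum mechanical computers. *Optics News*, 1985.
- Gargiulo, R., Menta, R., Giovannetti, V., and Zeier, R. Obstructions to universality in globally controlled qubit graphs. arXiv:2604.18699, 2026.
- Goldberg, M. K. A nonfactorial algorithm for testing isomorphism of two graphs. *Discrete Appl. Math.*, 1983.
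- Hopcroft, J. An $n\log n$ algorithm for minimizing states in a finite automaton. In *Theory of Machines and Computations*, 1971.
- Hu, H.-Y., et al. Universal dynamics with globally controlled analog quantum simulators. arXiv:2508.19075, 2025.
- Jurdjevic, V., and Sussmann, H. J. Control systems on Lie groups. *J. Differential Equations*, 1972.
- Kazi, S., Larocca, M., and Cerezo, M. On the universality of $S_n$-equivariant $k$-body gates. *New J. Phys.*, 2024.
- Lloyd, S. A potentially realizable quantum computer. *Science*, 1993.
- Maruyama, Y. Foundations of equivariant deep learning: Unifying graph and sheaf neural networks. arXiv:2607.03798, 2026.
- Marvian, I. Restrictions on realizable unitary operations imposed by symmetry and locality. *Nature Physics*, 2022.
- Mernyei, P., Meichanetzidis, K., and Ceylan, İ. İ. Equivariant quantum graph circuits. *ICML*, 2022.
- Raussendorf, R. Quantum computation via translation-invariant operations on a chain of qubits. *Phys. Rev. A*, 2005.
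- Tani, S., Kobayashi, H., and Matsumoto, K. Exact quantum algorithms for the leader election problem. *ACM Trans. Comput. Theory*, 2012.
- Yamabe, H. On an arcwise connected subgroup of a Lie group. *Osaka Math. J.*, 1950.
- Zimborás, Z., Zeier, R., Keyl, M., and Schulte-Herbrüggen, T. A dynamic systems approach to fermions and their relation to spins. *EPJ Quantum Technology*, 2014.

## Appendix A. Proofs

### A.1. Proofs for Section 2

**Proof of Proposition 2.3.** Every pulse commutes with $G$, and $G$ fixes the all-zero ancilla state. This gives the first assertion. Since $G$ permutes the basis configurations, a matrix commutes with $G$ exactly when its entries are constant on pair-orbits. ∎

**Proof of Lemma 2.4.** We have $N\in\mathfrak g$, and $\operatorname{ad}N$ is diagonalizable. Its spectral projection $X\mapsto X_0$ for eigenvalue zero is a polynomial in $\operatorname{ad}N$, so it preserves $\mathfrak g$. The operator $X_0$ is the block-diagonal part of $X$ with respect to $N$. Thus $\iota^*X_0\iota=\iota^*X\iota$, and $X_0$ preserves $\ker N=\operatorname{im}\iota$.

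It follows that $\iota^*\mathfrak g\iota$ is the image of $\{X\in\mathfrak g:[X,N]=0\}$ under restriction to $\ker N$. Restriction preserves brackets and adjoints. A Hermitian element of the image has a Hermitian preimage, obtained by taking the Hermitian part of any preimage. ∎

**Proof of Lemma 2.5.** Fields compress to fields, and all fields on $\mathcal K$ arise this way. For a Hermitian contraction $h$ on $\mathcal H$, consider the standard dilation

$$
Q=\begin{pmatrix}h&\sqrt{1-h^2}\\ \sqrt{1-h^2}&-h\end{pmatrix}.
$$

This is a traceless Hermitian involution on $\mathcal H\otimes\mathbb C^2$, so $Q=WZW^*$ for some site unitary $W$. The operator $W^{\otimes V}$ is the exponential of a sum of fields, and conjugation by it preserves $\mathfrak g$.

Hence $\sum_{uv\in E}Q_uQ_v\in\mathfrak g$. Its compression is $\sum_{uv\in E}h_uh_v$. Scaling and polarization give $B(h_1\otimes h_2)$ for all Hermitian $h_1,h_2$. These span the two-body terms. ∎

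**Proof of Lemma 2.6.** If $Y$ is a carrier operator, then $[Y,X]\iota=YX\iota$ for every $X$. Also $S^-\iota=0$. For carrier operators $Y_1,\dots,Y_L$, we therefore have

$$
\iota^*\big[S^-,[Y_1,[\cdots[Y_L,S^+]\cdots]]\big]\iota
=w^*Y_1\cdots Y_Lw .
$$

Linearity gives the first inclusion.

Now suppose that $\mathfrak g$ contains all two-body terms. The following are carrier operators:

$$
\sum_{\kappa(v)=a}h_v\nu_v,\qquad
\sum_{A(u,v)=1}h'_{uv}\nu_u,\qquad
\sum_{A(u,v)=1}(\nu_u-\sigma_u^+\sigma_v^-).
$$

The first two show that every field or two-body term $H$ equals $w^*D_Hw$ for some $D_H\in\mathcal B$. The third restricts to the graph Laplacian on $\mathbb C^V$. As $\Gamma$ is connected, the all-ones matrix is a polynomial in the Laplacian. Thus the broadcast operator $J=ww^*$ lies in $\mathcal B$. Finally,

$$
w^*D_{H_1}JD_{H_2}J\cdots JD_{H_L}w=H_1H_2\cdots H_L,
$$

and $w^*w=|V|\cdot1$. These operators span $\mathcal A(\mathcal H)$. ∎

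**Proof of Theorem 2.7.** A unitary $U\in\mathcal A(\mathcal H)$ equals $e^{iH}$ for a Hermitian $H$ that is a polynomial in $U$. Lemmas 2.4 and 2.6 give a Hermitian $X$ in the control Lie algebra with $X\iota=\iota H$. Then $e^{iX}$ is a finite product of pulses, and $e^{iX}\iota=\iota U$. ∎

**Proof of Lemma 2.9.** The algebra contains $\exp(\sum_vh_v)=(e^h)^{\otimes V}$. Every invertible complex matrix is an exponential, and invertible matrices are dense. Since $\mathcal A$ is finite-dimensional, it contains every $m^{\otimes V}$.

In particular, it contains $\Pi$ and the swap of two registers of equal width. It also contains, for each register, the operators

$$
\mathrm{Fill}=\sum_y|y\rangle\langle0|,\qquad
\mathrm{Erase}=\sum_y|0\rangle\langle y|.
$$

The counts in rule 1 are diagonal fields and two-body terms. Rule 2 follows by polynomial interpolation on a finite set, with $\Pi$ representing the constant function one. For rule 3, apply Fill to $y$, then the operator for $f$, then Erase.

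For rule 4, use two registers of width $b$ and fill the first. For $i=1,\dots,L$, fill the second, apply the operator for $f_i$, erase the first, and swap. At the end, erase the first register. The resulting operator is the stated diagonal operator tensored with $\Pi$. All steps reuse the same $c$ scratch qubits per vertex. ∎

### A.2. Proofs for Section 3

**Proof of Lemma 3.2.** Repeat the following until every vertex has been pushed. If the stack is empty, push any unpushed vertex. If it has length $t\ge1$, push an unpushed $x$ with $|C_t(x)|\le|C_{t-1}(x)|/2$ if one exists, and otherwise pop.

There are at most $2|V|$ steps, and both operations preserve (1). At a pop, every unpushed $x$ satisfies $|C_t(x)|>|C_{t-1}(x)|/2$. Thus $A(x,v_t)$ is the strict majority value of $A(\cdot,v_t)$ on $C_{t-1}(x)$. This value depends only on $\tau_{t-1}(x)$. ∎

**Proof of Lemma 3.4.** The cases $t\le1$ are immediate. Otherwise take $Y=\{v_1,\dots,v_{t-1}\}$ and $r=v_t$. We construct the key and $M$.

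A *split at level $j$* is a level-$(j-1)$ cell that is the union of two level-$j$ cells. Designate one part of minimum size as its *small part*. For $1\le j<t$, let $m_j$ be the total size of the small parts at level $j$. By (1),

$$
1\le|C_j(v_{j+1})|\le m_j .
$$

Define the integer $s_j\ge0$ by $4^{s_j}\le m_j<4^{s_j+1}$.

*Step 1: counting conflicts.* For $l<j<t$, say that $j$ *conflicts with* $l$ if some $x\in V$ has $\tau_j(x)$ differing from $\tau_j(v_{j+1})$ in coordinate $l$ alone. Fix $l$ and put $s=s_l$. We claim that fewer than $16^{s+1}$ indices $j>l$ with $s_j=s$ conflict with $l$.

In a conflict, $x$ and $v_{j+1}$ lie in opposite parts of a split at level $l$. One of them, say $z$, lies in the small part. Hence $\tau_j(v_{j+1})$ is a prefix of either $\tau_t(z)$ or that string with coordinate $l$ flipped. As $z$ varies, there are at most $2m_l$ such strings.

Suppose that $j<j'$ give prefixes of the same string. Then $C_{j'-1}(v_{j'+1})\subseteq C_j(v_{j+1})$, so (1) gives

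$$
|C_{j'}(v_{j'+1})|\le\tfrac12|C_j(v_{j+1})| .
$$

For indices with $s_j=s$, these sizes lie in $[1,4^{s+1})$. Each string therefore accounts for at most $2s+2$ indices. The total is at most

$$
2m_l(2s+2)<2\cdot4^{s+1}\cdot2^{s+1}\le16^{s+1}.
$$

*Step 2: choosing the key.* For $l=t-1,\dots,1$, choose a color $\gamma_l\in(\mathbb Z/2^{s_l+1})^4$ different from $\gamma_j$ for every conflicting $j>l$ with $s_j=s_l$. There are $16^{s_l+1}$ colors, so Step 1 makes this possible. Set

$$
R_j=\{\lambda\in\mathbb Z^5:\lambda\equiv(2^{s_j},\gamma_j)\pmod{2^{s_j+1}}\}.
$$

The first coordinate of every element of $R_j$ has 2-adic valuation $s_j$. Consequently,

$$
R_l\cap R_j=\varnothing\quad\text{whenever $j$ conflicts with $l$.}
\tag{2}
$$

*Step 3: reserving space.* Give every vertex five tokens, and process the levels $j=t-1,\dots,1$. At each split with part sizes $p\le q$, remove $\lceil\sqrt p\rceil$ tokens from each part and match them in pairs.

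We claim that, just before level $j$ is processed, every level-$j$ cell $C$ holds at least $5\sqrt{|C|}$ tokens. This is true initially, and it ensures that the required tokens exist. To see that it persists, use

$$
\sqrt p+\sqrt q-\sqrt{p+q}\ge(2-\sqrt2)\sqrt p,
\qquad
\lceil\sqrt p\rceil\le\sqrt{2p}.
$$

The first inequality holds because its left side increases with $q$. The second is checked directly for $p\le5$ and follows from $\sqrt p+1\le\sqrt{2p}$ for $p\ge6$. Since $5(2-\sqrt2)>2\sqrt2$, we obtain

$$
5\sqrt p+5\sqrt q-2\lceil\sqrt p\rceil\ge5\sqrt{p+q}.
$$

Unsplit cells keep their tokens, so the claim follows.

At level $j$ this produces at least $\sum\sqrt p\ge\sqrt{m_j}\ge2^{s_j}$ pairs, counted with multiplicity. Order each pair $(x,y)$ so that

$$
\tau_{j-1}(x)=\tau_{j-1}(y),\qquad A(x,v_j)=1,\qquad A(y,v_j)=0.
\tag{3}
$$

Over all levels, each vertex occurs in at most five pairs.

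*Step 4: choosing the weights.* Start with $M=0$ and process the levels in the opposite order, $j=1,\dots,t-1$. For each reserved pair $(x,y)$ at level $j$, choose $\varepsilon\in\{-1,0,1\}^5$, add it to $M(x)$, and subtract it from $M(y)$.

By (3), this changes $\ell(v_j)$ by $\varepsilon$ and leaves $\ell(v_l)$ unchanged for $l<j$. With $2^{s_j}$ pairs we can reach every residue class modulo $2^{s_j+1}$. Choose the increments so that $\ell(v_j)\in R_j$. Later levels preserve this condition. Since each vertex is used at most five times, $M$ takes values in $\{-5,\dots,5\}^5$.

*Step 5: decoding.* Suppose inductively that $Y_j=\{v_1,\dots,v_j\}$ and $u_{j+1}=v_{j+1}$. By (1), the set $C_{j-1}(v_{j+1})\setminus C_j(v_{j+1})$ is nonempty. Any of its elements witnesses (a) for $v_j$, and (b) holds by Step 4.

If $v_l$ with $l<j$ satisfies (a), then $j$ conflicts with $l$. Since $\ell(v_l)\in R_l$, (2) shows that $v_l$ fails (b). Thus $u_j=v_j$. ∎

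**Proof of Proposition 3.5.** Fix a traversal from Lemma 3.2. Let $\mathbf v^i$ be its stack after step $i$. Use Lemma 3.4 to fix a key and a code for each $\mathbf v^i$, and fix the function $g$ for each pop.

*The tests.* A *state* consists of a set $D\subseteq V$ and a code, so it has width 21. We read the 18 weight bits through a fixed surjection onto $\{-5,\dots,5\}^5$. For a key of positive length, decoding also fails if the register for $r$ is not a singleton.

For step $i$, define a predicate $f_i(\xi,y,y')$ on two states with sets $D,D'$. It requires their codes to decode successfully, under the keys for times $i-1$ and $i$, to sequences $\mathbf u,\mathbf u'$. It also imposes the following conditions.

- If step $i$ pushes $x$, then $\mathbf u'=(\mathbf u,x')$ with $x'\notin D$ and $D'=D\cup\{x'\}$. Moreover, $\kappa(x')=\kappa(x)$ and $\xi(x')=\xi^0(x)$. The type of $x'$ relative to $\mathbf u$ equals the type of $x$ relative to $\mathbf v^{i-1}$.
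- If step $i$ pops from a stack of length $t$, then $\mathbf u'=(u_1,\dots,u_{t-1})$ and $D'=D$. Moreover, every $z\notin D$ satisfies
$$
A(z,u_t)=g\big(A(z,u_1),\dots,A(z,u_{t-1})\big).
$$

The first predicate additionally requires $D=\varnothing$. The fixed vertex $x$ enters these predicates only through constants: its species, its value under $\xi^0$, and its type. Call a sequence of states *accepting* if it satisfies every $f_i$.

*Completeness.* Suppose that $\xi\circ\pi=\xi^0$ for some $\pi\in G$. Transport the fixed codes and the sets of pushed vertices by $\pi$. Decoding commutes with automorphisms, so this sequence is accepting.

*Soundness.* Given an accepting sequence, define $\pi(x)=x'$ at the step that pushes $x$. The conditions on $D$ make $\pi$ injective, hence bijective. By induction, the state at time $i$ decodes to $\pi(\mathbf v^i)$, and its set $D$ is the image of the vertices pushed so far. Also $\kappa\circ\pi=\kappa$ and $\xi\circ\pi=\xi^0$.

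Let $x$ be pushed at step $i$. We claim that, for every $i'<i$, the type of $\pi(x)$ relative to $\pi(\mathbf v^{i'})$ equals the type of $x$ relative to $\mathbf v^{i'}$. For $i'=i-1$, this is the push test. Now go backward in time. Undoing a push deletes the last coordinate of both types. Undoing a pop appends to both the value of the same function $g$, because $x$ was then unpushed and $\pi(x)$ was outside $D$. This proves the claim.

Every vertex $v$ pushed before $x$ occurs in one of these stacks. Hence $A(\pi x,\pi v)=A(x,v)$. All pairs of vertices are covered, so $\pi\in G$ and $\xi\in G\xi^0$.

*Cost.* Singleton tests, equality, membership, adjacency, values stored at a vertex, and $\ell(u)$ all have cost zero by rules 1 and 2. Condition (a) uses two nested vertex quantifiers. Saying that a given vertex is the unique solution of (a) and (b) uses one more. Thus a decoding step has cost at most 3.

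The changing part of the decoder is $(Y_j,u_{j+1})$, which has width two. For a fixed key and index $j$, rules 4 and 2 show that the predicate

$$
\text{“decoding succeeds and }u_j=z\text{”}
$$

has cost at most $3+2\cdot2=7$.

Each $f_i$ is built from these predicates and cost-zero predicates using at most two nested vertex quantifiers. One selects the vertex whose type is being tested, and the other selects a decoded stack entry. Rule 2 combines the tests for different entries without increasing cost. Hence $f_i$ has cost at most 9.

By rule 4, the number of accepting sequences has cost at most $9+2\cdot21=51$. It is positive exactly when $\xi\in G\xi^0$. Rule 2 completes the proof. ∎

**Proof of Theorem 3.6.** Necessity is Proposition 2.3. For sufficiency, let $\mathcal H$ consist of the $k$ data qubits, a second register of width $k$, and 51 scratch qubits.

Regard a pair $(y,x)$ as one configuration of width $2k$. Proposition 3.5 supplies the diagonal indicator of any pair-orbit $\mathcal O$. Fill the second register, apply this indicator, swap the two registers, and erase the second. The product is $T_{\mathcal O}\otimes\Pi$, where $\Pi$ covers the second register and the scratch qubits. By Proposition 2.3,

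$$
H\otimes\Pi\in\mathcal A(\mathcal H)
$$

for every data operator $H$ commuting with $G$.

Let $U$ commute with $G$, and write $U=e^{iH}$ with $H$ Hermitian and commuting with $G$. Add two more qubits per vertex, with successive vacuum embeddings $\iota_1$ and $\iota_2$. Let $\mathfrak g_2$ be the Lie algebra of Ising control on the full system.

By Lemmas 2.4 and 2.5, $\mathfrak g_1=\iota_2^*\mathfrak g_2\iota_2$ is a Lie algebra, closed under adjoints, that contains all fields and two-body terms. Lemma 2.6 gives $H\otimes\Pi\in\iota_1^*\mathfrak g_1\iota_1$. Applying Lemma 2.4 twice yields a Hermitian $X\in\mathfrak g_2$ with

$$
X\iota_2\iota_1=\iota_2\iota_1(H\otimes\Pi).
$$

Thus $e^{iX}$ is a finite product of pulses that realizes $U$. It uses $k+51+2$ ancilla qubits per vertex. ∎

**Proof of Corollary 3.7.** A nontrivial automorphism preserving $(c_v)$ commutes with all controls and acts as a nonscalar operator on the data. This prevents universality.

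Conversely, let $\mathfrak g$ be the control Lie algebra and $\mathcal H$ the full site space. The set of $h$ with $\sum_vc_vh_v\in\mathfrak g$ is a Lie ideal of $\operatorname{End}(\mathcal H)$ containing $Z$. It therefore contains all traceless matrices. Commutators of traceless matrices span the traceless matrices, so induction gives $\sum_vc_v^mh_v\in\mathfrak g$ for all $m\ge0$ and traceless $h$.

Interpolation, together with the scalar operators, now gives every field for the species assignment $\kappa(v)=c_v$. Its automorphism group is trivial, and Theorem 3.6 applies. ∎

### A.3. Proofs for Section 4

**Proof of Proposition 4.1.** Lemma 2.4 and the first inclusion of Lemma 2.6 assume only that the Lie algebra contains the fields and is closed under adjoints. They therefore apply here.

The carrier operator $\sum_v\sigma^+_{vs}\sigma^-_v$ moves the excitation from $v$ to $vs$. Hence $\mathcal B$ contains every right translation $\rho_g:|v\rangle\mapsto|vg\rangle$. It also contains $D(h)=\sum_vh_v\otimes|v\rangle\langle v|$. For arbitrary site operators $h^{(g)}$,

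$$
w^*\Big(\prod_{g\in\Lambda}\rho_g^{-1}D(h^{(g)})\rho_g\Big)w
=\sum_{v\in\Lambda}\prod_{g\in\Lambda}h^{(g)}_{vg}.
$$

The right side is the Reynolds sum of an arbitrary product operator. Such sums span all translation-invariant operators. Lifting and exponentiating as in Theorem 2.7 proves the first assertion.

For the second, let $T$ be the cyclic shift on $n\ge3$ qubits. For distinct sites $u,v$,

$$
\operatorname{tr}(Th_uh'_v)=\operatorname{tr}(hh')=\operatorname{tr}(T^{-1}h_uh'_v).
$$

The functional $X\mapsto\operatorname{tr}((T-T^{-1})X)$ therefore vanishes on all one- and two-body operators. It also vanishes on commutators of operators commuting with $T$, and hence on the control Lie algebra.

It is nonzero on the translation-invariant operator $(T-T^{-1})^*$, because $T\ne T^{-1}$. The pulses thus generate a Lie subgroup of strictly smaller dimension than the group of translation-invariant unitaries. ∎
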